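# CONSISTENCY THRESHOLDS FOR REGULARIZED SAMPLE AVERAGE APPROXIMATION OF TWO-STAGE STOCHASTIC PROGRAMS WITH BOX COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage stochastic programs whose second stage is constrained by a complementarity problem on a box. The first stage decision and a random vector with a smooth, compactly supported density enter this constraint additively. The data are $C^2$ and definable, for instance polynomial or analytic. No constraint qualification is imposed, and the recourse function may be discontinuous. The constraint is relaxed, smoothed, or penalized with a parameter $t_N\to0$, and the resulting optimal value is averaged over $N$ samples. For a linear constraint with matrix $M$, we determine exactly when, for all objectives and distributions in this class, local minimizers of the approximation accumulate almost surely only at Clarke stationary points of the true problem. Relaxation and smoothing have this property if and only if $M$ is a $P_0$-matrix and $Nt_N^k/\log N\to\infty$, where $k$ is an explicit integer depending on $M$ and on the scheme. For relaxation, $k$ is the size of the largest Jordan block at zero in a principal submatrix. Penalization has the property if and only if $M$ is a $P$-matrix or $Nt_N/\log N\to\infty$. For nonlinear constraints with $P_0$ Jacobians, we prove exponential error bounds for all stationary points. With penalization, $O(\varepsilon^{-3})$ samples then suffice, up to logarithmic factors, for a stationarity residual $\varepsilon$, and no method achieves a smaller exponent over this class.

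**Key words.** stochastic mathematical program with complementarity constraints, nonlinear programming regularization, sample average approximation, stationary point, $P_0$-matrix, sample complexity

**AMS subject classifications.** 90C15, 90C30, 90C33

## 1. Introduction

The subject of this paper is the two-stage stochastic mathematical program with complementarity constraints (SMPCC)

$$
\min_{x\in X}\ \vartheta(x):=\mathbb E[v(x,\xi)], \tag{1.1}
$$

where $v(x,\xi)$ is the optimal value of the second stage problem

$$
\begin{aligned}
\min_{y,\lambda,\mu\in\mathbb R^m}\ & f(x,y,\xi)\\
\text{s.t. }\ & F(y,\zeta)+q(x,\zeta)-\eta=\lambda-\mu,\\
&0\le y\perp\lambda\ge0,\qquad 0\le e-y\perp\mu\ge0 .
\end{aligned}\tag{1.2}
$$

Here $X\subset\mathbb R^n$ is nonempty, convex, and compact, $\xi=(\zeta,\eta)$ is a random vector, and $e$ is the vector of ones. The constraints say that $y$ solves a mixed complementarity problem on $Y=[0,1]^m$. Typically $x$ is a leader's decision and $y$ is an equilibrium response to random prices or demands.

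There are three standard ways to turn (1.2) into an ordinary nonlinear program (NLP); see [13] for their deterministic properties. Each keeps the equation and the sign constraints and uses a parameter $t>0$ to remove the orthogonality conditions.

- *Relaxation* (REL) [15] requires $y_i\lambda_i\le t$ and $(1-y_i)\mu_i\le t$ for all $i$.
- *Smoothing* (SMO) [5] requires $y_i\lambda_i=t$ and $(1-y_i)\mu_i=t$ for all $i$.
- *Penalization* (PEN) [8] adds $(y^T\lambda+(e-y)^T\mu)/t$ to the objective.

Let $v_t(x,\xi)$ be the optimal value under the chosen scheme. Given independent copies $\xi^1,\dots,\xi^N$ of $\xi$, the regularized sample average approximation (SAA) is

$$
\min_{x\in X}\ \vartheta_{N,t}(x):=\frac1N\sum_{i=1}^N v_t(x,\xi^i). \tag{1.3}
$$

This problem is nonconvex, so the behavior of its local minimizers and stationary points is of central interest.

Shapiro and Xu [16] proposed combining REL with SAA. Liu, Xu, and Lin [9] analyzed the combination for second stage problems more general than (1.2). They showed that, for any $t_N\downarrow0$, stationary points of the sampled problem accumulate at points satisfying a relaxed KKT condition [9, Theorem 6.2]. They left exponential convergence and sample size estimates for stationary points open. Their theorem assumes, at the limit point, the MPEC Mangasarian–Fromovitz constraint qualification at every feasible point of every scenario. For (1.2), a count of active gradients shows that this excludes every scenario with a biactive index.

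Other results rest on strong monotonicity [20], [2], concern one-stage models [10], or converge to a problem defined by a particular selection of equilibria [11]. Uniform laws for subdifferentials have also advanced: Ruan [14] treats weakly convex integrands, and Tian and Royset give both counterexamples [17] and Lipschitzian strong laws [18]. These laws concern a fixed locally Lipschitz integrand.

The integrand in (1.1) need not even be continuous. If $m=n=1$, $F=0$, $q=x$, and $f=y$, then $v(x,\xi)=\mathbf 1\{\eta>x\}$. Its derivative vanishes almost surely, whereas $-\vartheta'$ is the density of $\eta$. In this example the derivative of (1.3) is, up to sign, a kernel density estimator with bandwidth $t$. Regularization therefore has a statistical role as well as a numerical one. We ask for which constraints it fulfills this role, and how fast $t$ may decrease.

Our results hold under Assumption 2.1, which requires smooth definable data and a smooth, compactly supported conditional density for $\eta$.

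(a) For $F=My$ we obtain a complete classification (Theorem 5.1). Call a scheme *consistent* if, for every instance with matrix $M$, local minimizers of (1.3) with $t=t_N\to0$ accumulate almost surely only at stationary points of (1.1). The integers below are defined in (2.1).

| Scheme | Consistent if and only if |
|---|---|
| REL | $M$ is a $P_0$-matrix and $Nt_N^{k_{\rm REL}(M)}/\log N\to\infty$ |
| SMO | $M$ is a $P_0$-matrix and $Nt_N^{k_{\rm SMO}(M)}/\log N\to\infty$ |
| PEN | $M$ is a $P$-matrix, or $Nt_N/\log N\to\infty$ |

The three schemes are thus not interchangeable. For the cyclic permutation matrix of order five, their exponents are $4$, $2$, and $1$.

(b) For nonlinear $F$ with $P_0$ Jacobians, $\vartheta$ is continuously differentiable, and each scheme perturbs its gradient by $O(t\log(1/t))$ (Theorem 3.3). We deduce exponential bounds and sample sizes for all stationary points of (1.3), which answers the question of [9] for this model (Corollary 4.2). The sample size is optimal in $\varepsilon$ up to logarithms for PEN over the $P_0$ class, and for all three schemes over the monotone class (Proposition 4.3).

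(c) PEN is consistent for nonlinear $F$, with no monotonicity or $P_0$ property, whenever $Nt_N/\log N\to\infty$ (Theorem 4.1).

Our concentration argument follows the method used for kernel density estimators [6], where the condition $Nh/\log N\to\infty$ on the bandwidth $h$ is classical. As in [18], we measure errors by Lipschitz constants. The new steps are the bias estimate and the identification of the effective bandwidth of a regularized complementarity system. We do not track the dependence of constants on dimension.

## 2. Preliminaries

We write $\partial$ for the Clarke subdifferential [1] and $\mathcal N_X$ for the normal cone. A point $x\in X$ is *stationary* for a locally Lipschitz function $g$ if $0\in\partial g(x)+\mathcal N_X(x)$. Fix a bounded open convex set $U\supset X$, and let $\|g\|_{\rm Lip}$ be the Lipschitz constant of $g$ on $U$. The Jacobian of $F$ in $y$ is $F'$, and "w.p.1" means with probability one.

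The following assumption is in force throughout.

*Assumption* 2.1.

(a) The functions $f,F,q$ are $C^2$, and their restrictions to compact boxes are definable in one o-minimal structure on the real field. The vector $\zeta$ takes values in a compact box $Z$.

(b) Given $\zeta$, the vector $\eta$ has a density $\rho(\cdot|\zeta)\in C^1(\mathbb R^m)$. These densities vanish outside a common ball and have uniformly bounded gradients.

Part (a) covers real analytic data and $C^2$ semialgebraic data. In sections 3 and 4, $C$ and $c$ denote positive constants depending only on the deterministic data, $Z$, and the two bounds in (b). Unless stated otherwise, $0<t\le1/2$.

### 2.1. Principal minors

For $B\subset\{1,\dots,m\}$, let $M_B$ be the corresponding principal submatrix, with $\det M_\emptyset=1$. The matrix $M$ is a $P$-matrix if all its principal minors are positive, and a $P_0$-matrix if they are all nonnegative. Call $B$ *critical* if $\operatorname{rank}M_B=|B|-1$. For a $P_0$-matrix define

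$$
k_{\rm REL}(M)=\max_{B\text{ critical}}\ \min_{\substack{S\subset B\\ \det M_S\ne0}}|B\setminus S|,\qquad
k_{\rm SMO}(M)=\max_{B\text{ critical}}\ \min_{S:\ \det M_S\ne0}|B\triangle S|, \tag{2.1}
$$

where $\triangle$ is symmetric difference. Both numbers are set to zero if there is no critical set, which happens exactly when $M$ is a $P$-matrix.

For a diagonal matrix $\Lambda\ge0$, put $\Lambda^S=\prod_{i\in S}\Lambda_{ii}$. Then $\det(I+\Lambda A)=\sum_S\Lambda^S\det A_S$, which is at least $1$ if $A$ is a $P_0$-matrix. Differentiating this identity with respect to the entries of $A$ gives

$$
(I+\Lambda A)^{-1}\Lambda=\frac{\sum_{B\ne\emptyset}\Lambda^B\operatorname{adj}A_B}{\sum_S\Lambda^S\det A_S}, \tag{2.2}
$$

where the adjugates are padded with zeros. Only nonsingular and critical sets contribute to the numerator.

We also use a result of Moré and Rheinboldt [12]. If a differentiable map $G$ has $P$-matrix Jacobians on a box, then for any $y\ne y'$ in the box there is an $i$ with $(y_i-y_i')(G_i(y)-G_i(y'))>0$.

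### 2.2. Definable families and concentration

The following facts can be found in [3].

(D1) The sets in a definable family have a uniformly bounded number of connected components. Functions of one variable in a definable family have a uniformly bounded number of monotone pieces. If they are uniformly bounded, so are their total variations.

(D2) A definable family of nonempty sets has a definable selection. A definable map on a subset of $\mathbb R^d$ is $C^1$ near every point of its domain outside a definable set of dimension less than $d$.

(D3) A nonempty definable set $A$ satisfies $\dim(\operatorname{cl}A\setminus A)<\dim A$.

(D4) The subgraphs of a definable family of functions have finite Vapnik–Chervonenkis (VC) dimension.

The next lemma combines Talagrand's inequality with the entropy bound for VC classes; see [6] and [7, Chapter 3].

**LEMMA 2.2.** *Let $\mathcal G$ be a countable class of measurable functions whose subgraphs have VC dimension at most $V$. Suppose that $|g|\le K$ and $\mathbb E[g^2]\le\sigma^2$ for all $g\in\mathcal G$, where $0<\sigma\le K$. Let $s\ge1$ and $L=s+\log(K/\sigma)$. With probability at least $1-\exp(-s)$,*

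$$
\sup_{g\in\mathcal G}\Big|\frac1N\sum_{i=1}^Ng(\xi^i)-\mathbb E[g]\Big|\le C_V\Big(\sigma\sqrt{L/N}+KL/N\Big).
$$

## 3. NLP regularization and stability analysis

### 3.1. Reformulation

Put

$$
p=\eta-q(x,\zeta),\qquad w=F(y,\zeta)-p,\qquad r_i=y_i\max(w_i,0)+(1-y_i)\max(-w_i,0).
$$

Let $\Pi$ be a compact box containing all values of $p$ with $x\in U$, $\zeta\in Z$, and $\eta$ in the ball of Assumption 2.1. After elimination of $\lambda$ and $\mu$, the feasible sets of REL and SMO are

$$
\mathcal R_t(\zeta,p)=\{y\in Y:r_i\le t\ \forall i\},\qquad
\mathcal S_t(\zeta,p)=\{y:y_i=\psi_t(w_i)\ \forall i\}.
$$

Here $\psi_t:\mathbb R\to(0,1)$ is the inverse of the decreasing function $y\mapsto t/y-t/(1-y)$. The true feasible set is $\mathcal R_0$, and $\mathcal R_0\cup\mathcal S_t\subset\mathcal R_t$. All these sets are compact, and they are nonempty by Brouwer's theorem. PEN minimizes $f+\sum_ir_i/t$ over $Y$.

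Set $\tilde f(x,y,\zeta,p)=f(x,y,\zeta,p+q(x,\zeta))$. Let $W_t(x,\zeta,p)$ be the optimal value in these variables, with $W_0$ that of the true problem. Thus $v_t(x,\xi)=W_t(x,\zeta,\eta-q(x,\zeta))$ and

$$
\vartheta_t(x):=\mathbb E[v_t(x,\xi)]=\mathbb E\int_\Pi W_t(x,\zeta,p)\,\rho(p+q(x,\zeta)|\zeta)\,dp. \tag{3.1}
$$

The same formula with $t=0$ gives $\vartheta$. On $U\times Z\times\Pi$, the functions $W_t$ form a definable family, are uniformly bounded, and are uniformly Lipschitz in $x$.

Several results use the condition

$$
F'(y,\zeta)\text{ is a }P_0\text{-matrix for all }(y,\zeta)\in Y\times Z. \tag{3.2}
$$

It holds if $F(\cdot,\zeta)$ is monotone on $Y$ for every $\zeta\in Z$.

### 3.2. The second stage problem

Call $\kappa\ge0$ *admissible* for a scheme if $W_t(x,\zeta,\cdot)$ is Lipschitz on $\Pi$ with modulus $Ct^{-\kappa}$, uniformly in $x$, $\zeta$, and $t$.

**PROPOSITION 3.1.**

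(i) *Under (3.2), $\mathcal S_t$ is a singleton and $\mathcal R_t$ is connected. For REL and SMO, $\kappa=m$ is admissible, and $\kappa=1$ is admissible if $F$ is monotone.*

(ii) *If $F=My$ with a $P_0$-matrix $M$, then $k_{\rm REL}(M)$ is admissible for REL and $k_{\rm SMO}(M)$ is admissible for SMO.*

(iii) *For PEN, $\kappa=1$ is always admissible, and $\kappa=0$ is admissible if $F=My$ with a $P$-matrix $M$.*

*Proof.* We suppress $\zeta$.

Part (i). Consider the equations

$$
y_i=\phi_i(F_i(y)-p_i),\qquad i=1,\dots,m, \tag{3.3}
$$

where each $\phi_i:\mathbb R\to[0,1]$ is nonincreasing and $(1/t)$-Lipschitz. A solution exists by Brouwer's theorem. Two solutions satisfy

$$
(y_i-y_i')(F_i(y)-F_i(y'))\le-t(y_i-y_i')^2\qquad\text{for all }i.
$$

They coincide because $y\mapsto F(y)+ty$ has $P$-matrix Jacobians. By uniqueness and compactness, the solution depends continuously on $p$ and on the $\phi_i$ under uniform convergence.

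If the $\phi_i$ are $C^1$, the implicit function theorem shows that the derivative of the solution in $p$ is

$$
J=(I+\Lambda F')^{-1}\Lambda,\qquad \Lambda_{ii}=-\phi_i'\in[0,1/t].
$$

Formula (2.2) gives $\|J\|\le Ct^{-m}$. If $F$ is monotone and $u=Jg$, then $u=\Lambda(g-F'u)$. Hence $t\|u\|^2\le u^T(g-F'u)\le u^Tg$, and $\|J\|\le1/t$. By mollification, the resulting Lipschitz bounds hold for nonsmooth $\phi_i$ as well.

Taking $\phi_i=\psi_t$ proves the assertions about SMO. For REL, define

$$
\psi_t^+(w)=t/\max(t,w),\qquad \psi_t^-(w)=1-\psi_t^+(-w).
$$

Then $y\in\mathcal R_t$ if and only if $\psi_t^-(w_i)\le y_i\le\psi_t^+(w_i)$ for all $i$. Consequently

$$
\mathcal R_t(p)=\{y(\alpha,p):\alpha\in[0,1]^m\},
$$

where $y(\alpha,p)$ solves (3.3) with $\phi_i=\alpha_i\psi_t^++(1-\alpha_i)\psi_t^-$. This set is connected, and $W_t=\min_\alpha\tilde f(x,y(\alpha,p),\zeta,p)$ inherits the Lipschitz bounds.

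Part (ii). We estimate the terms of (2.2). A nonsingular $B$ contributes $O(1)$. For a critical $B$, choose $S$ attaining the relevant minimum in (2.1). For REL, $\Lambda^B\le t^{-|B\setminus S|}\Lambda^S$, which gives the claim.

For SMO, boundedness of $w$ implies $\min(y_i,1-y_i)\ge ct$. Therefore

$$
\Lambda_{ii}=\big(t/y_i^2+t/(1-y_i)^2\big)^{-1}\in[ct,1/t],
$$

and $\Lambda^B\le Ct^{-|B\triangle S|}\Lambda^S$.

Part (iii). Each $r_i$ is $1$-Lipschitz in $p$, which proves the first claim. For a $P$-matrix, (2.2) is bounded over all $\Lambda\ge0$. Let $y$ be optimal at $p$, and put $\tau_i=r_i+\epsilon$ with $\epsilon>0$. Then $y$ solves (3.3) with each $\phi_i$ a convex combination of $\psi_{\tau_i}^+$ and $\psi_{\tau_i}^-$. The solution of the same equations at $p'$ is within $C\|p-p'\|$ of $y$, and its residuals are at most $\tau_i$. Hence

$$
W_t(x,\zeta,p')\le W_t(x,\zeta,p)+C\|p-p'\|+m\epsilon/t.
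$$

Let $\epsilon\downarrow0$. ∎

The set $\mathcal R_t$ can have diameter of order one for every $t$. We show next that it is small on average over $p$. The proof bounds a volume by coordinate projections, a standard device of tame geometry [21].

**THEOREM 3.2** (mean diameter of the relaxed feasible set). *Under (3.2), for every $\zeta\in Z$,*

$$
\int_\Pi\operatorname{diam}\mathcal R_t(\zeta,p)\,dp\le Ct\log(1/t).
$$

*In particular, $\mathcal R_0(\zeta,p)$ is a singleton for almost every $p\in\Pi$.*

*Proof.* Fix $j$ and let

$$
\Omega=\{(p,y_j):p\in\Pi,\ y\in\mathcal R_t(\zeta,p)\}\subset\mathbb R^{m+1}.
$$

Since $\mathcal R_t$ is connected, $\operatorname{vol}\Omega$ is the integral of its width in the $j$th coordinate. It suffices to bound this volume.

By (D2), choose $y(p,s)\in\mathcal R_t(\zeta,p)$ with $y_j(p,s)=s$ for $(p,s)\in\Omega$, definably in all variables including $(\zeta,t)$. Define

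$$
T(p,s)=\big(y(p,s),\,F(y(p,s),\zeta)-p\big),\qquad \Psi(y,w)=(F(y,\zeta)-w,\,y_j).
$$

Then $\Psi\circ T$ is the identity on $\Omega$. The derivatives of $\Psi$ are bounded, so the Cauchy–Binet formula gives, almost everywhere on $\Omega$,

$$
1\le C\sum_I|\det DT_I|.
$$

Here $I$ runs over the sets of $m+1$ of the $2m$ coordinates $(y,w)$.

On the open set where $T$ is $C^1$ and $\det DT_I\ne0$, the fibers of $T_I$ are discrete. By (D1), their cardinalities are bounded independently of $(\zeta,t)$. The area formula yields

$$
\operatorname{vol}\Omega\le C\sum_I\operatorname{vol}T_I(\Omega).
$$

Every $I$ contains both members of some pair $(y_i,w_i)$. This pair lies in the planar set

$$
\{(y_i,w_i):\ |w_i|\le C,\ \psi_t^-(w_i)\le y_i\le\psi_t^+(w_i)\},
$$

whose area is $2t+2t\log(C/t)$. The remaining coordinates are bounded. Thus $\operatorname{vol}T_I(\Omega)\le Ct\log(1/t)$. ∎

### 3.3. The first stage problem

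**THEOREM 3.3** (first-order stability).

(i) *Under (3.2), $\vartheta\in C^1(U)$, and each of the three schemes satisfies*

$$
\sup_U|\vartheta_t-\vartheta|+\|\vartheta_t-\vartheta\|_{\rm Lip}\le Ct\log(1/t).
$$

(ii) *For PEN, without (3.2), the functions $\vartheta_t$ and $\vartheta$ are uniformly Lipschitz, and $\vartheta_t\to\vartheta$ uniformly on $U$. If $t_j\to0$, $x_j\to x\in U$, $g_j\in\partial\vartheta_{t_j}(x_j)$, and $g_j\to g$, then $g\in\partial\vartheta(x)$.*

*Proof.* Part (i). For almost every $p$, we have $\mathcal R_0(\zeta,p)=\{y^0\}$ and $W_0=\tilde f(x,y^0,\zeta,p)$, with $y^0$ independent of $x$. Differentiation under the integral in (3.1) shows that $\vartheta$ is $C^1$.

The penalty term at a minimizer of PEN is at most $2\max|\tilde f|$. Hence, for all three schemes, the minimization can be restricted to a subset of $\mathcal R_{Ct}$ that does not depend on $x$. For $y\in\mathcal R_{Ct}$, the function

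$$
x\mapsto\tilde f(x,y,\zeta,p)-\tilde f(x,y^0,\zeta,p)
$$

has supremum norm and Lipschitz constant at most $C\operatorname{diam}\mathcal R_{Ct}$. The penalty term is independent of $x$, nonnegative, and zero at $y^0$. The same two bounds therefore hold for $W_t-W_0$.

The density factor in (3.1) is bounded and Lipschitz in $x$. Theorem 3.2 now gives the assertion; the case $Ct>1/2$ is absorbed in the constant.

Part (ii). Fix $x$ and $t\ge0$. Choose a definable minimizer $y(\zeta,p)$, and let $\pi(\zeta,p)\in[0,C]$ be its penalty term, with $\pi=0$ if $t=0$. The function

$$
H(x')=\mathbb E\int_\Pi\big[\tilde f(x',y(\zeta,p),\zeta,p)+\pi(\zeta,p)\big]\rho(p+q(x',\zeta)|\zeta)\,dp
$$

majorizes $\vartheta_t$ and agrees with it at $x$. Its gradient is bounded independently of $x$ and $t$, which proves the Lipschitz assertion. Compactness of $Y$ gives $W_t\uparrow W_0$ as $t\downarrow0$. Thus $\vartheta_t\to\vartheta$ pointwise, and hence uniformly.

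Applying dominated convergence to the moduli of continuity of $\nabla\rho(\cdot|\zeta)$ shows that $\nabla H$ has a continuous modulus of continuity $\omega$ independent of $x$ and $t$. If $\vartheta_t$ is differentiable at $x$, then $g=\nabla\vartheta_t(x)$ equals $\nabla H(x)$, and

$$
\vartheta_t(x')\le\vartheta_t(x)+g^T(x'-x)+\|x'-x\|\,\omega(\|x'-x\|)\qquad\text{for all }x'\in U.
$$

Limits and convex combinations extend this inequality to every $x\in U$ and $g\in\partial\vartheta_t(x)$. Passing to the limit along $(t_j,x_j,g_j)$ shows that $g$ is a Fréchet supergradient of $\vartheta$ at $x$. It therefore belongs to $\partial\vartheta(x)$. ∎

## 4. Sample average approximation

Under (3.2), we measure stationarity for the true problem by

$$
\operatorname{res}(x)=\operatorname{dist}\big(-\nabla\vartheta(x),\mathcal N_X(x)\big).
$$

**THEOREM 4.1.** *Let $\kappa$ be admissible for the chosen scheme. For $s\ge1$ put*

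$$
\beta=\frac{s+\kappa\log(1/t)}{Nt^\kappa}.
$$

(i) *With probability at least $1-\exp(-s)$, $\|\vartheta_{N,t}-\vartheta_t\|_{\rm Lip}\le C(\sqrt\beta+\beta)$.*

(ii) *Under (3.2), on the same event every stationary point $x$ of (1.3) satisfies*

$$
\operatorname{res}(x)\le C\big(t\log(1/t)+\sqrt\beta+\beta\big).
$$

(iii) *Suppose that (3.2) holds or that the scheme is PEN. If $t_N\to0$ and $Nt_N^\kappa/\log N\to\infty$, then w.p.1 every accumulation point of stationary points of (1.3) with $t=t_N$ is stationary for (1.1).*

*Proof.* Part (i). Consider the difference quotients

$$
g_{x,x'}(\xi)=\frac{v_t(x,\xi)-v_t(x',\xi)}{\|x-x'\|},
$$

where $x\ne x'$ are rational points of $U$. By (D4), their VC dimension is bounded independently of $t$. Admissibility gives $|g_{x,x'}|\le Ct^{-\kappa}$ on the support of $\xi$.

By (D1), the variation of $W_t(x,\zeta,\cdot)$ along each coordinate line in $\Pi$ is uniformly bounded. Thus $\int_\Pi\|\nabla_pW_t\|\,dp\le C$. Since $\rho$ is bounded and $\Pi$ is convex,

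$$
\int\big|W_t(x,\zeta,\eta-q(x,\zeta))-W_t(x,\zeta,\eta-q(x',\zeta))\big|\,\rho(\eta|\zeta)\,d\eta\le C\|x-x'\|.
$$

Together with the Lipschitz continuity of $W_t$ in its first argument, this gives $\mathbb E|g_{x,x'}|\le C$. Apply Lemma 2.2 with $K=Ct^{-\kappa}$ and $\sigma^2=C^2t^{-\kappa}$.

Part (ii). By the Clarke sum rule, every element of $\partial\vartheta_{N,t}(x)$ lies within $\|\vartheta_{N,t}-\vartheta\|_{\rm Lip}$ of $\nabla\vartheta(x)$. Combine part (i) with Theorem 3.3(i).

Part (iii). Eventually $\kappa\log(1/t_N)\le\log N$. Taking $s=2\log N$ and using the Borel–Cantelli lemma, we obtain $\|\vartheta_{N,t_N}-\vartheta_{t_N}\|_{\rm Lip}\to0$ w.p.1. The conclusion follows from the sum rule, Theorem 3.3, and the closed graph of $\mathcal N_X$. ∎

**COROLLARY 4.2** (exponential convergence). *Assume (3.2), let $\kappa$ be admissible, and let $0<\varepsilon\le1/2$. If $t\log(1/t)\le c\varepsilon$, then*

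$$
\operatorname{Prob}\{\text{some stationary point of (1.3) has }\operatorname{res}>\varepsilon\}\le3t^{-\kappa}\exp(-cNt^\kappa\varepsilon^2).
$$

*For $t=c'\varepsilon/\log(1/\varepsilon)$ with a small constant $c'$, and $s\ge1$, this probability is at most $\exp(-s)$ as soon as*

$$
N\ge C\varepsilon^{-2-\kappa}\log^\kappa(1/\varepsilon)\,\big(s+\log(1/\varepsilon)\big).
$$

*Proof.* Apply Theorem 4.1(ii) with $s=cNt^\kappa\varepsilon^2-\kappa\log(1/t)$, so that $\beta=c\varepsilon^2$. If this $s$ is less than $1$, the asserted bound is trivial. The second statement follows by substitution. ∎

By Proposition 3.1, we may take $\kappa=1$ for PEN, and for all three schemes when $F$ is monotone. The resulting exponent $3$ cannot be improved. The proof is Le Cam's two-point argument for density estimation [19, Chapter 2].

**PROPOSITION 4.3.** *Let $m=n=1$, $X=[-1,1]$, $F=0$, $q=x$, and $f=y+x/4+x^2/2$. For every small $\varepsilon>0$ there are two densities, satisfying Assumption 2.1 with bounds independent of $\varepsilon$, with the following property. Any procedure that uses $N$ samples and, under each density, returns a point with $\operatorname{res}\le\varepsilon$ with probability at least $2/3$ must have $N\ge c\varepsilon^{-3}$.*

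*Proof.* Here $\vartheta'(x)=x+1/4-\rho(x)$. Let $\rho_0$ be a smooth compactly supported density equal to $1/4$ on $[-1,1]$. Take a smooth compactly supported $\chi$ with $\int\chi=0$, $\chi(0)=1$, and $|\chi'|\le1$. Set

$$
\rho_\pm(x)=\rho_0(x)\pm2\varepsilon\chi\big(x/(2\varepsilon)\big).
$$

The corresponding derivatives $\vartheta_\pm'$ are nondecreasing on $X$, and $\vartheta'_\pm(0)=\mp2\varepsilon$. Thus $\operatorname{res}(x)\le\varepsilon$ forces $x>0$ under $\rho_+$ and $x<0$ under $\rho_-$. The two laws of the sample must therefore be at total variation distance at least $1/3$. Since $\int(\sqrt{\rho_+}-\sqrt{\rho_-})^2\le C\varepsilon^3$, that distance is at most $\sqrt{CN\varepsilon^3}$. ∎

*Remark* 4.4. Problem (1.3) uses optimal second stage values. For SMO under (3.2) this is no restriction. The constraints determine $(y,\lambda,\mu)$ uniquely and have a nonsingular Jacobian in these variables, so the results cover every KKT point of the full NLP in $x$ and all scenario variables.

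For REL and PEN the restriction cannot be dropped. Take $f=x^2+3y-2y^2$, the other data of Proposition 4.3, and a density with $\rho(0)>0$. The point $x=0$, with the exact equilibrium $y^i\in\{0,1\}$ in each scenario, is a local minimizer of the full NLP for every $t$ and $N$. Yet $\vartheta'(0)=-\rho(0)\ne0$.

## 5. Necessary and sufficient conditions for linear constraints

Fix $M\in\mathbb R^{m\times m}$ and a sequence $0<t_N\to0$. A scheme is *consistent for $M$* if the following holds for every instance of (1.1)–(1.2) with $F=My$ that satisfies Assumption 2.1: w.p.1, every accumulation point of local minimizers of (1.3) with $t=t_N$ is stationary for (1.1).

**THEOREM 5.1** (classification).

(i) *REL is consistent for $M$ if and only if $M$ is a $P_0$-matrix and $Nt_N^{k_{\rm REL}(M)}/\log N\to\infty$.*

(ii) *SMO is consistent for $M$ if and only if $M$ is a $P_0$-matrix and $Nt_N^{k_{\rm SMO}(M)}/\log N\to\infty$.*

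(iii) *PEN is consistent for $M$ if and only if $M$ is a $P$-matrix or $Nt_N/\log N\to\infty$.*

*In the consistent cases, the conclusion holds for all stationary points of (1.3). In the other cases, it fails for an instance with $n=1$ and semialgebraic $f,q$.*

Sufficiency follows from Proposition 3.1 and Theorem 4.1(iii). Necessity takes four lemmas. In each, $\varphi:\mathbb R^m\to[-1,0]$ is $C^2$ and semialgebraic, and $V_t(p)\in[-1,0]$ is the regularized second stage value with objective $\varphi(y)$ and $w=My-p$.

### 5.1. Narrow transitions create spurious minimizers

**LEMMA 5.2.** *Suppose that $M$ is a $P_0$-matrix or that the scheme is PEN. Let $p^*\in\mathbb R^m$, let $b$ be a unit vector, and let $D$ be a relatively open ball in $b^\perp$. Let $\delta,c_0>0$ and $0<h=h(t)\to0$. Suppose that for small $t$ there are Borel functions $a_t:D\to\mathbb R$, tending uniformly to zero, such that for all $p'\in D$,*

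$$
\begin{gathered}
V_t(p^*+p'+zb)=0\quad\text{for }-\delta\le z<a_t(p'),\\
\int_{a_t(p')}^{a_t(p')+h}V_t(p^*+p'+zb)\,dz\le-c_0h .
\end{gathered}\tag{5.1}
$$

*If $\liminf Nh(t_N)/\log N<\infty$, then the scheme is not consistent for $M$.*

*Proof.* We work along a subsequence on which $Nh\le K_1\log N$, and write $t=t_N$.

First, we construct the instance. Let $\eta=p^*+p'+zb$, where $p'$ and $z$ are independent. The vector $p'$ has a smooth density with compact support in $D$ (and $p'=0$ if $m=1$). The scalar $z$ has a smooth density supported in $(-\delta/2,\delta/2)$ that equals its maximum $\bar\rho$ on $[-\delta/4,\delta/4]$. Independently, let $\zeta\in\{0,1\}$ equal $1$ with a small probability $\pi_0$, fixed below. Put

$$
\gamma=\pi_0\bar\rho,\qquad q=-xb,\qquad X=[-\delta/8,\delta/8],\qquad g_t(x,\xi)=\zeta V_t(\eta+xb).
$$

By (D1), the variation of $z\mapsto V_t(p^*+p'+zb)$ on $[-\delta,\delta]$ is at most a constant $K>0$. For every interval $I\subset X$, the total variation of $g_t(\cdot,\xi)$ on $I$ therefore satisfies

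$$
\mathbb E[\operatorname{TV}_I g_t]\le K\gamma|I|. \tag{5.2}
$$

Take $f=2K\gamma x+\zeta\varphi(y)$, so that $v_t=2K\gamma x+g_t$. By (5.2), all difference quotients of $\vartheta_t$ on $X$ are at least $K\gamma$. By Theorem 3.3 the same holds for $\vartheta$, which thus has no stationary point in the interior of $X$.

Second, we give a criterion for a descent of $\vartheta_{N,t}$. For $1\le j\le\lfloor\delta/(20h)\rfloor$, let

$$
x_j=-2jh,\qquad I_j=[x_j,x_j+2h],\qquad G_j=\{\zeta=1,\ a_t(p')-z\in(x_j,x_j+h]\}.
$$

For small $t$, the events $G_j$ are disjoint and have probability $\gamma h$. On $G_j$, (5.1) gives $g_t(x_j,\xi)=0$ and $\int_{I_j}g_t\,dx\le-c_0h$.

Put $\bar N=N\gamma h$ and $L=1+84K/c_0$. Call $j$ *rich* if at least $L\bar N$ samples lie in $G_j$, and *noisy* if

$$
\sum_{i:\ \xi^i\notin G_j}\operatorname{TV}_{I_j}g_t(\cdot,\xi^i)>40K\bar N.
$$

If $j$ is rich and not noisy, the mean of $\vartheta_{N,t}-\vartheta_{N,t}(x_j)$ over $I_j$ is at most

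$$
\gamma h\,(2K+40K-Lc_0/2)<0. \tag{5.3}
$$

Third, we show that such an index exists. Let $T$ count the rich indices, and let $\ell=\lceil L\bar N\rceil$. A given index is rich with probability at least

$$
\binom N\ell(\gamma h)^\ell(1-\gamma h)^N\ge(\bar N/\ell)^\ell\exp(-2\bar N).
$$

If $L\bar N\le1$, this is at least $\bar N\exp(-2)$, so $\mathbb E[T]\ge cN$. Otherwise $\ell\le2L\bar N$, and the probability is at least $\exp(-(2L\log(2L)+2)\bar N)$. Fix $\pi_0$ so small that

$$
(2L\log(2L)+2)\gamma K_1\le1/4.
$$

In both cases, $\mathbb E[T]\ge cN^{3/4}/\log N$. Changing one sample changes $T$ by at most one, so the Efron–Stein inequality bounds its variance by $N$. Hence $T>\mathbb E[T]/2$ with probability tending to one.

Condition on which samples lie in $G_j$. By (5.2), the sum defining noisiness has conditional mean at most $2K\bar N/(1-\gamma h)\le4K\bar N$. A rich index is therefore noisy with conditional probability at most $1/10$. If $T'$ counts the indices that are both rich and noisy, then $\mathbb E[T']\le\mathbb E[T]/10$, and so

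$$
\operatorname{Prob}\{T'\ge\mathbb E[T]/2\}\le1/5.
$$

With probability at least $4/5-o(1)$, some index $j$ is rich and not noisy.

Finally, Chebyshev's inequality gives $\vartheta_{N,t}(\delta/10)>\vartheta_{N,t}(0)$ with probability tending to one. Together with (5.3), this shows that the continuous function $\vartheta_{N,t}$ attains its minimum over $[x_j,\delta/10]$ at neither endpoint. Thus (1.3) has a local minimizer in $[-\delta/10,\delta/10]$. By the reverse Fatou lemma, this happens for infinitely many $N$ with probability at least $4/5$. ∎

### 5.2. Width of the transitions

**LEMMA 5.3.** *Let $M$ be a $P_0$-matrix, let the scheme be REL or SMO, and suppose that its exponent $k$ in (2.1) is positive. Then (5.1) can be satisfied with $h=Ct^k$.*

*Proof.* Let $B$ be a critical set attaining the maximum in (2.1). Let $d$ and $b$ be unit vectors spanning the kernels of $M_B$ and $M_B^T$, extended by zeros to $\mathbb R^m$. For $\nu\in\{0,1\}^{B^c}$ put

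$$
y^*=(e/2,\nu),\qquad w^*=(0,e-2\nu),\qquad p^*=My^*-w^*,
$$

where the blocks are indexed by $B$ and $B^c$. Let $Q=\{y:\|y-y^*\|_\infty\le\delta_1\}$. Choose $\varphi$ equal to $0$ outside $Q$ and to $-1$ on the concentric cube of half the size.

We consider $p=p^*+p'+zb$ with $p'\perp b$ and $\|p'\|,|z|\le\delta$. Take $\delta\ll\delta_1\le1/4$ so small that $|w_l-w^*_l|\le1/2$ for $l\notin B$ and $y\in Q$.

*Step 1: moving along the kernel.* Consider the system

$$
My-w=p^*+p'+zb,\qquad w_i=t\chi_i(y_i)\ \ (i\in B),\qquad y_l=\nu_l+t\chi_l(w_l)\ \ (l\notin B). \tag{5.4}
$$

For SMO, the feasible points in $Q$ are the solutions in $Q$ of (5.4) with

$$
\chi_i(y)=1/y-1/(1-y),\qquad \chi_l=(\psi_t-\nu_l)/t.
$$

For REL, the feasible points in $Q$ with $y_{B^c}=\nu$ are the solutions in $Q$ of the systems (5.4) with

$$
\chi_i(y)=\alpha_i/y-(1-\alpha_i)/(1-y),\quad \alpha_i\in[0,1],\qquad \chi_l=0.
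$$

Call these points *regular*. On the intervals $|y_i-1/2|\le1/4$ and $|w_l-w^*_l|\le1/2$, the functions $\chi$ and their derivatives are bounded by an absolute constant. Extend them to $\mathbb R$ with the same property.

Adjoin the equation $d^T(y-y^*)=s$, and regard $(y_B,w_{B^c},z)$ as the unknowns. With the terms $t\chi$ deleted, the system is affine. It is nonsingular because

$$
\begin{pmatrix}M_B&-b_B\\ d_B^T&0\end{pmatrix}
$$

is nonsingular, and its solution has $z=0$ and $y=y^*+sd+O(\delta)$. For small $t$, the contraction principle gives a unique solution of the full system. It is $C^1$ in $s$ and lies within $O(t)$ of the affine solution.

By Cramer's rule, $|dz/ds|$ is at most a constant times the absolute value of the determinant with columns $Me_i-t\chi_i'e_i$ for $i\in B$ and $t\chi_l'Me_l-e_l$ for $l\notin B$. Here the $e_i$ are coordinate vectors. This determinant equals

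$$
\sum_S\pm\det M_S\prod_{j\in B\triangle S}t\chi_j'.
$$

For REL, only sets $S\subset B$ contribute. By the choice of $B$, we have $|dz/ds|\le Ct^k$ for both schemes.

At $s=0$, the solution is feasible and lies in the smaller cube. Hence regular points exist for every $p'$, and they occur only for $|z|\le Ct$. Moreover, if one occurs at $z_0$, then

$$
V_t(p^*+p'+z_1b)=-1\quad\text{for some }z_1\text{ with }|z_1-z_0|\le Ct^k. \tag{5.5}
$$

*Step 2: the first feasible point.* Let $a_t(p')$ be the least $z\in[-\delta,\delta]$ for which $Q$ contains a feasible point. This function is definable and satisfies the first condition in (5.1). We claim that $\nu$ and $D$ can be chosen so that a regular point occurs at $z=a_t(p')$. For SMO there is nothing to prove.

For REL and $u\in\mathbb R^B$ with $\|u\|<\delta$, let $G(u,t)$ be the least real $z$ for which some $y_B$ satisfies

$$
\|y_B-e/2\|_\infty\le\delta_1,\qquad r_i\le t\ \ (i\in B),\qquad\text{where } w_B=M_B(y_B-e/2)-u-zb_B.
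$$

The set of such $z$ is compact, and it is nonempty because $w_B=0$ can be attained. The function $G$ is definable and independent of $\nu$. It satisfies $G(u+zb_B,t)=G(u,t)-z$.

Outside a definable set $A$ of dimension at most $|B|$, the function $G$ is $C^1$ and its derivatives in $u$ along the vectors $(Me_l)_B$, $l\notin B$, have locally constant signs. By (D3), $\operatorname{cl}A\cap\{t=0\}$ has dimension less than $|B|$. The signs are therefore constant on $O\times(0,t_1)$ for some open ball $O$ and some $t_1>0$. By the translation property, we may center $O$ in $b_B^\perp$.

Put $\nu_l=0$ if the derivative along $(Me_l)_B$ is nonpositive, and $\nu_l=1$ otherwise. Choose $D\subset\{p'\in b^\perp:\|p'\|\le\delta\}$ so that $p'_B$ stays in a compact subset of $O$.

Let $y\in Q$ be feasible at $(p',z)$. For $l\notin B$, we have $|y_l-\nu_l|\le2t$. This difference is nonnegative if $\nu_l=0$ and nonpositive if $\nu_l=1$. Hence, for small $t$,

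$$
z\ge G\Big(p'_B-\sum_{l\notin B}(y_l-\nu_l)(Me_l)_B,\ t\Big)\ge G(p'_B,t).
$$

The value $G(p'_B,t)=O(t)$ is attained by a feasible point with $y_{B^c}=\nu$. This proves the claim.

*Step 3: conclusion.* By Steps 1 and 2, $|a_t|\le Ct$, and (5.5) holds with $z_1\in[a_t,a_t+Ct^k]$. By Proposition 3.1(ii), $V_t(p^*+p'+zb)\le-1/2$ for $z\in[z_1,z_1+ct^k]$. Since $V_t\le0$, the second condition in (5.1) follows. ∎

**LEMMA 5.4.** *For PEN, if $M$ is not a $P$-matrix, then (5.1) can be satisfied with $h=Ct$.*

*Proof.* Choose a minimal set $B$ with $\det M_B\le0$. Pick $i\in B$ and let $B'=B\setminus\{i\}$, so that $\det M_{B'}>0$. Let $y^*$ equal $1/2$ on $B'$ and $0$ elsewhere, and let $w^*$ equal $0$ on $B$ and $1$ elsewhere. Define $p^*$, $Q$, $\varphi$, and $\delta$ as in the preceding proof, and let $D=\{p'\in b^\perp:\|p'\|<\delta\}$, with $b$ chosen as follows.

There is a vector $u$ supported on $B$ with $u_i=1$ and $(M^Tu)_{B'}=0$. It satisfies $(M^Tu)_i=\det M_B/\det M_{B'}\le0$. Put $b=-u/\|u\|$. Multiplying $My-w=p^*+p'+zb$ by $u^T$ gives

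$$
\|u\|z=w_i-(M^Tu)_i\,y_i+\sum_{j\in B'}u_jw_j-\sum_{l\notin B}(M^Tu)_l\,y_l. \tag{5.6}
$$

If $V_t<0$, some $y\in Q\cap Y$ has $\sum_jr_j<t$. Then $w_i\ge-2t$, $|w_j|\le4t$ for $j\in B'$, and $0\le y_l\le2t$ for $l\notin B$. Thus (5.6) gives $z\ge-C_1t$ for a constant $C_1>0$.

If $0\le z\le\delta$, set $y=0$ outside $B'$ and solve $w_{B'}=0$ for $y_{B'}$. By (5.6), $w_i\ge0$. This gives an exact solution within $O(\delta)$ of $y^*$, so $V_t=-1$. Take $a_t=-C_1t$, $h=2C_1t$, and $c_0=1/2$. ∎

### 5.3. Matrices with a negative principal minor

The last lemma uses the orientation argument for piecewise linear equations of Eaves and Scarf [4].

**LEMMA 5.5.** *If $M$ is not a $P_0$-matrix, then neither REL nor SMO is consistent for $M$, whatever the sequence $t_N\to0$.*

*Proof.* Let $[u]$ be the projection of $u$ onto $Y$, and let $\Phi(u)=M[u]+u-[u]$. The relations $y=[u]$ and $u=y-(My-p)$ identify $\mathcal R_0(p)$ with $\Phi^{-1}(p)$. The hyperplanes $u_i=0$ and $u_i=1$ divide $\mathbb R^m$ into cells. On each cell, $\Phi$ is affine with a matrix $A$ satisfying $\det A=\det M_B$, where $B$ is the set of coordinates ranging over $[0,1]$.

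Choose a line $\mathcal L$ through the interior of the image of a cell with negative determinant. We take it in general position, in the following sense. Its unit direction $b$ has no zero component. For every cell or face of a cell, $\mathcal L$ misses the affine hull of its image if that hull has dimension at most $m-2$, and crosses it transversally if it has dimension $m-1$.

In each cell that it meets, $\Phi^{-1}(\mathcal L)$ is part of a line with direction $\operatorname{adj}(A)b\ne0$. At a crossing of a facet $u_i=\text{const}$, only the $i$th column of $A$ changes. By Cramer's rule and general position, the $i$th component of this direction is nonzero and is the same on both sides. Thus $\Phi^{-1}(\mathcal L)$ consists of finitely many disjoint oriented polygonal curves. Along them, the coordinate $z$ on $\mathcal L$ changes at rate $\det A$.

Follow the curve through the negative cell. It either closes up or tends to infinity. In the latter case it ends in a cell with $B=\emptyset$, because $\Phi(u)-u$ is bounded and $b$ has no zero component. Either way, $z$ eventually increases. Hence the curve contains a compact arc or point $K$ on which $z$ is constant, preceded by a strictly decreasing piece and followed by a strictly increasing piece. Write $\Phi(K)=\{p^*\}$.

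The set $[K]$ is open and closed in $\mathcal R_0(p^*)$. Choose disjoint compact neighborhoods $K_1$ of $[K]$ and $K_2$ of $\mathcal R_0(p^*)\setminus[K]$. Let $\varphi=-1$ on $K_1$ and $\varphi=0$ on $K_2$. For small $\delta>0$ there is $\delta'\in(0,\delta)$ such that the following hold for all small $t$.

- If $\|p-p^*\|\le3\delta$, then $\mathcal R_t(p)\subset K_1\cup K_2$ by compactness. Hence $V_t(p)\in\{-1,0\}$.
- Within $\delta'$ of $p^*-\delta b$, we have $V_t=0$. Indeed, $\mathcal R_0(p^*-\delta b)$ misses $K_1$, and this persists by compactness.
- Within $\delta'$ of $p^*+\delta b$, we have $V_t=-1$. Indeed, the increasing piece gives a solution in $\operatorname{int}K_1$ that comes from the interior of a nonsingular cell. Near it, the SMO equations, written as in (5.4), are an $O(t)$ perturbation of a nonsingular affine system. They have a solution in $K_1$, which is also feasible for REL.

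Let $\eta$ have a smooth density supported within $\delta'$ of $p^*$. Put $q=-xb$, $X=[-2\delta,2\delta]$, and $f=c_1x+\varphi(y)$. The function

$$
\vartheta(x)-c_1x=\int V_0(p)\,\rho(p-xb)\,dp
$$

is $C^1$, so we can fix $c_1>0$ with $\vartheta'>0$ on $X$.

For large $N$, the function $\vartheta_{N,t_N}(x)-c_1x$ is lower semicontinuous and takes values in $\{0,-1/N,\dots,-1\}$. It equals $0$ at $-\delta$ and $-1$ at $\delta$. The smallest point of $[-\delta,\delta]$ at which it equals $-1$ is a local minimizer of $\vartheta_{N,t_N}$. No accumulation point of these minimizers is stationary for (1.1). ∎

*Proof of Theorem* 5.1. Only necessity remains. For REL and SMO, Lemma 5.5 shows that $M$ must be a $P_0$-matrix. If the exponent is zero, the growth condition is automatic. Otherwise it is necessary by Lemmas 5.2 and 5.3. For PEN, apply Lemmas 5.2 and 5.4. ∎

*Remark* 5.6. For a $P_0$-matrix, $k_{\rm REL}(M)$ is the size of the largest Jordan block at zero among the principal submatrices. A critical $M_B$ has exactly one such block. Its size is the order of vanishing at $t=0$ of

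$$
\det(M_B+tI)=\sum_{S\subset B}t^{|B\setminus S|}\det M_S,
$$

which is the inner minimum in (2.1). For any other $B$, take $\Lambda_{ii}=1/t$ on $B$ and $0$ elsewhere in (2.2). The estimate in Proposition 3.1(ii) gives $\|(M_B+tI)^{-1}\|\le Ct^{-k_{\rm REL}(M)}$, so no larger block occurs.

*Example* 5.7. Let $M$ be the cyclic permutation matrix of order five. Its determinant is $1$, and its nonempty proper principal minors vanish. The critical sets are the cyclic intervals of lengths one to four, so $k_{\rm REL}(M)=4$ and $k_{\rm SMO}(M)=2$. With $t_N=N^{-a}$ and $a>0$, relaxation is consistent exactly for $a<1/4$, smoothing exactly for $a<1/2$, and penalization exactly for $a<1$.

## References

[1] F. H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley, New York, 1983.

[2] S. Cui, U. V. Shanbhag, and F. Yousefian, *Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs*, Math. Program., 198 (2023), pp. 1153–1225.

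[3] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[4] B. C. Eaves and H. Scarf, *The solution of systems of piecewise linear equations*, Math. Oper. Res., 1 (1976), pp. 1–27.

[5] F. Facchinei, H. Jiang, and L. Qi, *A smoothing method for mathematical programs with equilibrium constraints*, Math. Program., 85 (1999), pp. 107–134.

[6] E. Giné and A. Guillou, *Rates of strong uniform consistency for multivariate kernel density estimators*, Ann. Inst. H. Poincaré Probab. Statist., 38 (2002), pp. 907–921.

[7] E. Giné and R. Nickl, *Mathematical Foundations of Infinite-Dimensional Statistical Models*, Cambridge University Press, Cambridge, 2016.

[8] X. M. Hu and D. Ralph, *Convergence of a penalty method for mathematical programming with complementarity constraints*, J. Optim. Theory Appl., 123 (2004), pp. 365–390.

[9] Y. Liu, H. Xu, and G.-H. Lin, *Stability analysis of two-stage stochastic mathematical programs with complementarity constraints via NLP regularization*, SIAM J. Optim., 21 (2011), pp. 669–705.

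[10] Y. Liu, H. Xu, and J. J. Ye, *Penalized sample average approximation methods for stochastic mathematical programs with complementarity constraints*, Math. Oper. Res., 36 (2011), pp. 670–694.

[11] F. Meng and H. Xu, *A regularized sample average approximation method for stochastic mathematical programs with nonsmooth equality constraints*, SIAM J. Optim., 17 (2006), pp. 891–919.

[12] J. Moré and W. Rheinboldt, *On P- and S-functions and related classes of n-dimensional nonlinear mappings*, Linear Algebra Appl., 6 (1973), pp. 45–68.

[13] D. Ralph and S. J. Wright, *Some properties of regularization and penalization schemes for MPECs*, Optim. Methods Softw., 19 (2004), pp. 527–556.

[14] F. Ruan, *On the uniform convergence of subdifferentials in stochastic optimization and learning*, arXiv:2405.10289, 2024.

[15] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), pp. 918–936.

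[16] A. Shapiro and H. Xu, *Stochastic mathematical programs with equilibrium constraints, modeling and sample average approximation*, Optimization, 57 (2008), pp. 395–418.

[17] L. Tian and J. O. Royset, *Failure of uniform laws of large numbers for subdifferentials and beyond*, arXiv:2511.16568, 2025.

[18] L. Tian and J. O. Royset, *Lipschitzian SLLNs for random functions*, arXiv:2607.20411, 2026.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[20] H. Xu and F. Meng, *Convergence analysis of sample average approximation methods for a class of stochastic mathematical programs with equality constraints*, Math. Oper. Res., 32 (2007), pp. 648–668.

[21] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, Berlin, 2004.
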